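\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}

\title{One Coin for Many Gamblers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crowd of gamblers gathers around a single fair coin. Each has a dollar and a mean-one distribution of money that he would like to take home, and they want their fortunes to be independent. Private randomness is free, but money changes hands only when the casino tosses the coin. How many tosses does it take? No fortune can more than double on one toss, so the number of tosses is at least the logarithm of the largest final fortune. We show that if every target Lorenz curve departs from the diagonal by at least $\Delta$, then $\log(1/\Delta)+12$ further tosses suffice on average, however many gamblers there are. The targets are met exactly. The proof also determines, within seven bits, how much of a list of independent discrete random variables must stay hidden if each one is to remain perfectly secret.

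We then let the crowd gamble from one i.i.d.\ distribution of wealth to another. For a large crowd the cost is, within two tosses, the least entropy of weights that express the first distribution as an average of dependent copies of the second. For every non-constant target, the worst case over all upstream distributions can be read from its Lorenz curve within twelve tosses. The cost also stays bounded for Markov chains and trees whose nonzero pair probabilities are bounded below, but it need not when the fortunes are only pairwise independent.
\end{abstract}

\section{Introduction}

How much of the randomness in a gamble has to come from the casino? Cuff, Cover, Kumar, and Zhao \cite{cckz} order wealth distributions by their Lorenz curves, so that fair gambles move only downstream, and ask how such a move can be made efficiently. They distinguish the casino's physical gambles from ``air gambles,'' which are performed privately and move no money, and they observe that the second kind can take over work from the first. Their measure of cost is the money placed on the table. Here we count the casino's randomness itself, in tosses of a fair coin.

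One gambler never needs more than two tosses on average. An air gamble selects a binary gamble, and bold play settles it. The problem begins when $n$ gamblers bet on the same coin and want independent results. Without air gambles, the average number of tosses is at least the sum of their entropies. With air gambles, Carath\'eodory's theorem brings it down to about $\log n$. The true cost can be much smaller.

\begin{example}
\label{example six}
Gambler $i$ wants to turn \$1 into \$$1/p_i$ with probability $p_i$, where $p_1,\dots,p_n$ are arbitrary numbers in $[1/4,3/4]$. The casino could toss until the first head, say $J$ times, and gambler $i$ could win if the $J$th binary digit of $p_i$ is one. This takes two tosses on average, but the results are dependent. If each gambler privately relabels the faces of the coin before every toss, the results become independent, but now it generally takes about $\log n$ tosses until everyone has finished.

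Theorem \ref{theorem dice} makes the results exactly independent with six tosses on average, for every $n$.
\end{example}

In this paper we show that for independent mean-one targets $Y_1,\dots,Y_n$, the least expected number of tosses is
\[
\E\log\max\{1,Y_1,\dots,Y_n\}
\]
up to an additive $\log(1/\Delta)+12$, where $\Delta$ is the smallest of the Lorenz gaps $\E(1-Y_i)^+$ (Theorem \ref{theorem luckiest}). The targets need not be identical, bounded, or smooth, and the term $\log(1/\Delta)$ cannot be removed.

Behind this is a statement about information. For independent discrete $Z_1,\dots,Z_n$, consider all $W$ that are independent of each $Z_i$ separately. The least possible $H(Z_1,\dots,Z_n|W)$ is the expected maximum of their self-informations, within seven bits (Theorem \ref{theorem dice}). This quantity arises as disclosure under perfect sample privacy \cite{rassouli} and as synergistic information \cite{quax}. The general bounds known to us are $\max_i H(Z_i)$ from below and the logarithm of the total alphabet size from above. Each can be off by order $\log n$: the first for Bernoulli$(1/n)$ variables, the second for i.i.d.\ variables on a fixed finite alphabet. Schieler and Cuff \cite{schieler} showed that a key of constant size gives approximate secrecy of a related kind. Here the secrecy is exact. Minimum-entropy couplings \cite{cicalese}, \cite{li} are also close, and we borrow from Li \cite{li} the idea of splitting probabilities geometrically. The new requirement is that the low-entropy couplings average to the product distribution.

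We next consider a crowd that moves from one i.i.d.\ distribution to another. Its limiting cost leads to weighted averages of identically distributed variables (Theorem \ref{theorem limit}), a subject studied for equal weights under the name of complete mixability \cite{wang}. Mao, Wang, and Wang \cite{mao} proved that everything upstream from a uniform distribution is an average of three copies of it. We characterize the targets for which weights of bounded entropy serve every upstream distribution, and find the cost within twelve tosses (Theorem \ref{theorem skew}). Finally, we treat Markov chains and trees with nonzero pair probabilities bounded below (Theorem \ref{theorem tree}).

Two questions are left open. We do not give a formula with a universal error term for targets with small Lorenz gaps, and for an individual pair of distributions our limiting formula is variational rather than explicit.

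\section{Counting Tosses}

\subsection{Definition}

All wealths are non-negative with mean one, and logarithms are in base two. The Lorenz curve of a wealth $Y$ with distribution function $F$ is $L(u)=\int_0^uF^{-1}(t)\,dt$. Its \emph{Lorenz gap} is
\[
\max_u\,(u-L(u))=\E(1-Y)^+=\E(Y-1)^+.
\]

A \emph{system} for $n$ gamblers starts with a random variable $W$, which collects the initial wealths $X=(X_1,\dots,X_n)$ and all air gambles. The gamblers may share $W$. The casino then tosses a fair coin, independently of $W$. Before each toss, every gambler may bet any part of his wealth on either face at even odds, as a function of $W$ and the earlier tosses. Play ends at an almost surely finite stopping time $\tau$, which may also depend on $W$, with wealths $Y=(Y_1,\dots,Y_n)$.

Given the distribution of $X$ and the distribution of $Y$, the \emph{cost} $T$ is the infimum of $\E\tau$ over all systems that produce them exactly.

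One way of using the coin will recur. The \emph{$k$-wheel} tosses until the first head, which takes $J$ tosses, and then tosses $k$ more times. It has $2^k$ slots at each level $j\geq1$, each of probability $2^{-j-k}$. A spin takes $k+2$ tosses on average.

\subsection{Properties}

Write $p(Y|W)$ for the conditional probability of the vector $Y$ that actually occurs.

\begin{enumerate}
\item In every system, $\E(Y|W)=X$ and $p(Y|W)\geq2^{-\tau}$. In particular, $H(Y|W)\leq\E\tau$.
\item Any rule that determines $Y$ from $W$ and $\tau$ tosses, with $\E(Y|W)=X$, is realized by a system.
\item If $Y$ is discrete given $W$ and $\E(Y|W)=X$, then $T\leq H(Y|W)+2$.
\end{enumerate}

For Property 1, Fatou's lemma gives $\E(Y|W)\leq X$, and the means agree. Given $W$, the realized string of tosses has probability $2^{-\tau}$ and determines $Y$.

For Property 2, let each gambler's wealth be the conditional expectation of his $Y_i$ given $W$ and the tosses so far. Its two possible next values are non-negative and average to its present value, so each step is a permitted bet.

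Property 3 then follows from the theorem of Knuth and Yao \cite{knuth} that a discrete distribution of entropy $H$ can be sampled with at most $H+2$ fair tosses on average.\section{Independent Gamblers}

\subsection{Many dice from one coin}

Suppose first that each gambler needs the roll of his own loaded die. To keep every bet on that die fair, the air gambles must reveal nothing about it. They may reveal a great deal about the dice jointly.

\begin{theorem}
\label{theorem dice}
Let $Z=(Z_1,\dots,Z_n)$ have independent discrete coordinates with probability mass functions $p_1,\dots,p_n$, and let
\[
\imath=\max_i\,\log\frac1{p_i(Z_i)}.
\]
Then
\[
\E\,\imath\;\leq\;\inf_W H(Z|W)\;\leq\;\E\,\imath+7,
\]
where $W$ ranges over random variables that are independent of each $Z_i$ separately.

If every nonzero $p_i(x)$ is at least $p_0$, then such a $W$ can be chosen so that $Z$ is a function of $W$ and an independent spin of the $k$-wheel, with $k=\lceil\log(1/p_0)\rceil+2$, and so that $Z$ is independent of the spin.
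\end{theorem}

\begin{proof}
{\bf Converse:} For every $i$ we have $p(Z|W)\leq p(Z_i|W)=p_i(Z_i)$. Take logarithms and expectations.

{\bf Achievability:} We need a way of rounding that is unbiased at each level of the wheel and whose errors cancel exactly across levels.

\begin{lemma}
\label{lemma carry}
Let $b_1,b_2,\dots$ be a bounded real sequence and let $V$ be uniform on $[0,1)$. There are integer-valued functions $N_1,N_2,\dots$ of $V$ such that $\E N_j=b_j$, $|N_j-b_j|<2$, and
\[
\sum_{j\geq1}2^{-j}N_j=\sum_{j\geq1}2^{-j}b_j.
\]
If all the $b_j$ are integers, then $N_j=b_j$.
\end{lemma}

\begin{proof}
Let $s_0=0$ and $s_j=2s_{j-1}+b_j$. The errors $e_j=\lfloor s_j+V\rfloor-s_j$ have mean zero and lie in $(V-1,V]$, and $e_0=0$. Put
\[
N_j=\lfloor s_j+V\rfloor-2\lfloor s_{j-1}+V\rfloor=b_j+e_j-2e_{j-1}.
\]
Then $N_j-b_j\in(-1-V,2-V)$, and the sum of $2^{-j}(e_j-2e_{j-1})$ telescopes to zero. If the $b_j$ are integers, every $e_j$ vanishes.
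\end{proof}

\emph{One die.} Fix $i$ and omit it from the notation. Label the possible values $x=1,2,\dots$ in order of non-increasing probability, and set
\[
k(x)=\Big\lceil\log\frac1{p(x)}\Big\rceil+2,\qquad a_x=\sum_{x'<x}p(x').
\]
Apply Lemma \ref{lemma carry} to the constant sequence $b_j=2^{k(x)}a_x$, using the same $V$ for all $x$, and put $a_{x,j}=2^{-k(x)}N_j$. Then $a_{x,j}$ is a multiple of $2^{-k(x)}$, $a_{1,j}=0$, and $|a_{x,j}-a_x|<p(x)/2$. Because $p(x+1)\leq p(x)$, these points increase with $x$. If there is a last value $x$, put $a_{x+1,j}=1$.

For each $j$, the intervals $I_{x,j}=[a_{x,j},a_{x+1,j})$ partition $[0,1)$, and
\begin{equation}
\label{equation two averages}
\E\,|I_{x,j}|=p(x),\qquad\sum_j2^{-j}|I_{x,j}|=p(x).
\end{equation}

\emph{All dice.} Let $W$ consist of independent uniform variables $V_i,\Theta_i$ for $i=1,\dots,n$, and build the intervals $I^i_{x,j}$ from $V_i$. Independently of $W$ and of each other, let $U$ be uniform and let $\P(J=j)=2^{-j}$. Define
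\[
Z_i=x\quad\mbox{if}\quad U\oplus\Theta_i\in I^i_{x,J},
\]
where $\oplus$ adds binary digits modulo two.

Given $W$, the second identity in \eqref{equation two averages} shows that $Z_i\sim p_i$. Thus $W$ is independent of each $Z_i$. Given $(J,U)$, the $Z_i$ are functions of the independent pairs $(V_i,\Theta_i)$, and the first identity shows that $Z_i\sim p_i$. Thus $Z$ has the required product distribution and is independent of $(J,U)$.

Let $K=\max_ik_i(Z_i)$, and let $C$ be the string of the first $K$ binary digits of $U$. Then $Z_i$ is the largest $x$ for which $k_i(x)\leq K$ and $a^i_{x,J}\leq U\oplus\Theta_i$. The endpoints in these comparisons are multiples of $2^{-K}$. Hence $Z$ is almost surely a function of $(W,J,C)$. If all $k_i(x)\leq k$, the same argument works with $k$ in place of $K$, which proves the statement about the wheel.

\emph{The entropy.} Assume $\E\,\imath<\infty$. Describing $K$ and then $C$ would cost an extra $H(K)$ bits, which has no universal bound. We avoid this by describing $C$ only among the strings that can occur.

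Given $(W,J)$, call a binary string $c$ of length $k$ \emph{active for $i$} if the dyadic cell $c\oplus\Theta_i$ of length $2^{-k}$ meets some $I^i_{x,J}$ with $k_i(x)=k$. Call it \emph{active} if it is active for some $i$. The realized string $C$ is active.

Let $\pi_{ik}=\P(k_i(Z_i)=k)$. The intervals with $k_i(x)=k$ form a single interval of expected length $\pi_{ik}$ whose left endpoint is a multiple of $2^{-k}$. If there are any such intervals, then $2^{-k}\leq\pi_{ik}/4$. The cell $c\oplus\Theta_i$ is uniformly distributed, so, given $J$, a fixed $c$ is active for $i$ with probability at most $\frac54\pi_{ik}$. These events are conditionally independent over $i$. Retaining each of them independently with probability $4/5$ shows that
\[
\tfrac45\,\P(c\mbox{ is active})\leq1-\prod_i(1-\pi_{ik}).
\]

Let $F(k)=\P(K\leq k)$. Since $F(k)$ is the product of the probabilities $\P(k_i(Z_i)\leq k)$, we have $F(k-1)\leq F(k)\prod_i(1-\pi_{ik})$. Therefore the random sum
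\[
S=\sum_{c\ \mathrm{active}}2^{-|c|}F(|c|)
\]
satisfies $\E S\leq\frac54\sum_k(F(k)-F(k-1))=\frac54$.

Given $(W,J)$, the numbers $2^{-|c|}F(|c|)/S$ form a probability mass function on the active strings. By non-negativity of relative entropy,
\[
H(C|W,J)\leq\E K+\E\log\frac1{F(K)}+\E\log S.
\]
Since $\P(F(K)\leq t)\leq t$, the middle term is at most $\log e$. The last term is at most $\log\frac54$ by Jensen's inequality. Finally, $K\leq\imath+3$ and $H(J)=2$, so
\[
H(Z|W)\leq\E\,\imath+5+\log e+\log\tfrac54<\E\,\imath+7.\qedhere
\]
\end{proof}

For a gambler who starts with \$1 and has a two-valued target, fairness given $W$ is the same as independence from $W$. Thus the cost of any independent binary gambles lies between $\E\,\imath$ and $\E\,\imath+9$. Example \ref{example six} is played on the $4$-wheel.

\subsection{The luckiest gambler}

A general target may have infinite entropy, but fairness requires only that $W$ leave its mean unchanged.

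\begin{theorem}
\label{theorem luckiest}
Suppose each gambler starts with \$1 and the targets $Y_1,\dots,Y_n$ are independent, with Lorenz gaps at least $\Delta>0$. Let $Y^*=\max\{1,Y_1,\dots,Y_n\}$. Then
\[
\E\log Y^*\;\leq\;T\;\leq\;\E\log Y^*+\log\frac1\Delta+12.
\]
\end{theorem}

\begin{proof}
{\bf Converse:} Wealth at most doubles on each toss, so $\tau\geq\log Y^*$ always.

{\bf Achievability:} We use air gambles to select dice on which only large gains and losses are unlikely. Binary gambles will not do, because a value very close to the mean can force long odds. Three outcomes are enough.

\begin{lemma}
\label{lemma three}
Let $\xi$ have mean zero, with $\E\xi^+=D>0$. Its distribution is a mixture of mean-zero distributions on at most three points, in each of which every point $x$ has probability at least $\frac18\min\{1,D/|x|\}$.
\end{lemma}

\begin{proof}
Let $\theta$ be the distribution of $\xi$ and let $\beta=D/2$. Put $m_+=\E(\xi;\xi>\beta)$ and $m_-=\E(-\xi;\xi<-\beta)$. Both are at least $\beta$. Draw $g$ from $x\,\theta(dx)/m_+$ on $(\beta,\infty)$, and independently draw $-\ell$ from $|x|\,\theta(dx)/m_-$ on $(-\infty,-\beta)$. For $|s|\leq\beta$, consider the measures
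\begin{align*}
\lambda_s&=\delta_s+\frac{\beta+s^-}{g}\,\delta_g+\frac{\beta+s^+}{\ell}\,\delta_{-\ell},\\
\lambda&=\frac1g\,\delta_g+\frac1\ell\,\delta_{-\ell}.
\end{align*}
Each has first moment zero. Let
\[
r=D-\int_{|s|\leq\beta}(\beta+|s|)\,\theta(ds)\geq0.
\]
We claim that
\[
\theta=\int_{|s|\leq\beta}\E\lambda_s\,\theta(ds)+r\,\E\lambda.
\]
This is clear on $[-\beta,\beta]$. On $(\beta,\infty)$ we have $\E(\delta_g/g)=\theta/m_+$, and its total coefficient is $D-\int_{|s|\leq\beta}s^+\theta(ds)=m_+$. The negative side is the same. Normalizing the measures $\lambda_s$ and $\lambda$ gives the mixture.

The total mass of $\lambda_s$ is at most $4$. After normalization, its points have probabilities at least $1/4$, $\beta/(4g)$, and $\beta/(4\ell)$. Under the normalized $\lambda$, the point $g$ has probability $\ell/(g+\ell)\geq\beta/(2g)$, and likewise for $-\ell$.
\end{proof}

Each gambler independently selects a die by applying Lemma \ref{lemma three} to $Y_i-1$. Since $|Y_i-1|\leq Y^*$ and $\Delta\leq1$, the face that comes up on each die has probability at least $\Delta/(8Y^*)$.

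Apply Theorem \ref{theorem dice} conditionally on the selected dice, and include the selection in $W$. The $Y_i$ are then independent with the prescribed distributions, $\E(Y_i|W)=1$, and
\[
H(Y|W)\leq\E\log\frac{8Y^*}{\Delta}+7.
\]
Property 3 completes the proof.
\end{proof}

For any fixed non-constant target, the cost for $n$ independent copies is therefore $\E\log Y^*+O(1)$. It is bounded in $n$ exactly when the target is bounded. It is $\log\log n+O(1)$ for an exponential target, and $\alpha^{-1}\log n+O(1)$ for a Pareto target of index $\alpha>1$.

The term $\log(1/\Delta)$ is needed. Let each $Y_i$ be zero with probability $\Delta\leq1/2$ and $1/(1-\Delta)$ otherwise. Then $Y^*\leq2$, while Theorem \ref{theorem dice} shows that the cost is at least $\log(1/\Delta)$ in the limit of large $n$.

A small fee can replace the assumption on the gaps. Let each gambler bring $1+\epsilon$ dollars, $0<\epsilon\leq1$, and aim for $Y_i$ plus an independent tip for the house, equally likely to be $0$ or $2\epsilon$. By Jensen's inequality his net winnings $\xi$ have $\E\xi^+\geq\epsilon/2$, and $|\xi|\leq2Y^*$. The same proof then serves arbitrary independent targets with at most $\E\log Y^*+\log(1/\epsilon)+14$ tosses on average.

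\section{A Crowd in the Lorenz Stream}

Following \cite{cckz}, we say that $\mu$ is \emph{upstream} from $\nu$, written $\mu\succeq\nu$, if its Lorenz curve lies on or above that of $\nu$. This holds if and only if there are $X\sim\mu$ and $Y\sim\nu$ with $\E(Y|X)=X$ \cite{strassen}, \cite{cckz}.

Let $T_n(\mu,\nu)$ be the cost when the initial wealths are i.i.d.\ with distribution $\mu$ and the final wealths are i.i.d.\ with distribution $\nu$. How the two are coupled is left to the gamblers. A gambler can always be ignored, so $T_n$ increases to a limit $T_\infty(\mu,\nu)$, possibly infinite.

\subsection{The limiting cost}

Say that a probability vector $q=(q_1,q_2,\dots)$ \emph{serves} $(\mu,\nu)$ if there are random variables $Y^{(1)},Y^{(2)},\dots$, dependent in any way, such that
\[
Y^{(z)}\sim\nu\ \mbox{ for all }z,\qquad\sum_zq_zY^{(z)}\sim\mu.
\]
This describes a horse race with win probabilities $q$ on which a population with wealth distribution $\mu$ can bet so as to end with distribution $\nu$, whichever horse wins. Let $H^*(\mu,\nu)$ be the infimum of $H(q)$ over all such $q$.

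\begin{theorem}
\label{theorem limit}
For all $\mu\succeq\nu$,
\[
H^*(\mu,\nu)\leq T_\infty(\mu,\nu)\leq H^*(\mu,\nu)+2.
\]
\end{theorem}

\begin{proof}
{\bf Converse:} Assume $T_\infty<\infty$. For each $n$ take a system with $\E\tau\leq T_\infty+1/n$. Given $W=w$, list the possible final vectors $y^{(1)},y^{(2)},\dots$ with probabilities $q_1\geq q_2\geq\cdots$.

Let $d$ be a bounded metric for weak convergence, and write $\hat y$ for the empirical distribution of the coordinates of a vector $y$. By the law of large numbers,
\[
R(w)=d(\hat X,\mu)+\sum_zq_z\,d(\hat y^{(z)},\nu)
\]
has mean tending to zero. The mean of $H(q)$ is at most $\E\tau$. By Markov's inequality we can choose values $w_n$ along which $R\to0$ and $\limsup H(q)\leq T_\infty$.

Since $q_z\leq1/z$, we have $\sum_zq_z\log z\leq H(q)$, so these vectors $q$ are tight. A subsequence converges to a probability vector $q^*$, and $H(q^*)\leq T_\infty$ by Fatou's lemma. Whenever $q^*_z>0$, we have $\hat y^{(z)}\to\nu$.

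Along a further subsequence, the joint empirical distribution of the $X_i$ and these $y_i^{(z)}$ converges to that of some $X\sim\mu$ and $Y^{(z)}\sim\nu$. Every finite partial sum of $\sum_zq_zy^{(z)}_i$ is at most $X_i$, and this passes to the limit. Hence $\sum_zq^*_zY^{(z)}\leq X$. Both sides have mean one, so they are equal, and $q^*$ serves $(\mu,\nu)$.

{\bf Achievability:} Suppose $q$ serves $(\mu,\nu)$. Each gambler independently draws a sequence $(Y^{(z)})$, conditioned on its weighted sum being his wealth. The casino runs the race once. Given the winner, the final wealths are i.i.d.\ with distribution $\nu$, and Property 3 applies.
\end{proof}

Infinitely many horses are sometimes necessary. Suppose a finite weighted average of Bernoulli$(p)$ variables is the constant $p$. Then $(p,\dots,p)$ lies in the affine hull of the binary vectors that occur. This hull is defined by rational equations, so if $p$ is irrational it also contains the origin. That is impossible, because the weighted average equals $p$ throughout the hull.

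\subsection{Reading the cost from the Lorenz curve}

Which targets can a crowd reach cheaply from everywhere upstream? Let $L$ be the Lorenz curve of a non-constant $\nu$. For $0<s<t<1$ such that $L$ is not linear on $[s,t]$, let
\[
a=L'(s+),\quad m=\frac{L(t)-L(s)}{t-s},\quad b=L'(t-).
\]
The slope $m$ of the chord lies strictly between the slopes $a$ and $b$ at its ends. Define the \emph{skew} of $\nu$ by
\[
A=\sup_{s,t}\;\frac{b-a}{\min\{m-a,\;b-m\}}\;\in[2,\infty].
\]
A uniform distribution has skew $2$. A density on an interval whose largest and smallest values have ratio $\kappa$ has skew at most $2\kappa$.

\begin{theorem}
\label{theorem skew}
For every non-constant $\nu$, with skew $A$,
\[
\log A\;\leq\;\sup_{\mu\succeq\nu}T_\infty(\mu,\nu)\;\leq\;\log A+12.
\]
If $A<\infty$, then the $k$-wheel with $k=\lceil\log A\rceil+9$ serves $(\mu,\nu)$ for every $\mu\succeq\nu$.
\end{theorem}

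\begin{proof}
{\bf Converse:} Fix $s$ and $t$, and obtain $\mu$ by replacing $L$ with its chord on $[s,t]$. This moves the corresponding part of $\nu$, which lies in $[a,b]$, to the point $m$. The rest of $\mu$ lies outside $(a,b)$.

For $c\in\{a,b\}$ we have $\E|X_i-c|=\E|Y_i-c|$. So in any system the inequality $\E(|Y_i-c|\mid W)\geq|X_i-c|$ is almost surely an equality. It follows that $X_i\leq c$ implies $Y_i\leq c$, and $X_i\geq c$ implies $Y_i\geq c$.

Fix $b'\in(m,b)$. There is more mass above $b'$ under $\nu$ than under $\mu$. By the law of large numbers, with probability tending to one some gambler has $X_i\leq b'<Y_i$. He must have started at $m$. Given $W$, his $Y_i-a$ is non-negative with mean $m-a$, so
\[
2^{-\tau}(b'-a)\leq p(Y|W)\,(Y_i-a)\leq m-a.
\]
Letting $n\to\infty$ and then $b'\to b$ gives $T_\infty\geq\log\frac{b-a}{m-a}$. The same argument at the lower end gives $T_\infty\geq\log\frac{b-a}{b-m}$.

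{\bf Achievability:} Assume $A<\infty$. Then the quantile function $L'$ has the following properties.
\begin{itemize}
\item It has no jump. At a jump $u$, the intervals $[u-\epsilon,u+\epsilon^2]$ would give unbounded ratios.
\item It has no flat stretch. Intervals reaching just past an end of the stretch would give unbounded ratios.
\item It is bounded. With $s=1/2$ and $t\to1$, the slope $m$ stays bounded and $b-a\leq A(m-a)$.
\end{itemize}
Thus $\nu$ has no atoms and its support is a compact interval $I$. On any subinterval of length $l$, the conditional mean of $\nu$ is at least $l/A$ from each end.

Write $\bar\theta$ for the mean of a distribution $\theta$. Let $\mathcal B$ be the set of distributions on $I$ that satisfy
\begin{equation}
\label{equation balanced}
\operatorname{diam}(\operatorname{supp}\theta)\leq8A\int|y-\bar\theta|\,\theta(dy).
\end{equation}
Under weak convergence the left side is lower semicontinuous and the right side is continuous, so $\mathcal B$ is compact. We will split $\nu$ into members of $\mathcal B$ whose means have distribution $\mu$.

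\emph{Concave weights.} Let $\rho$ be the positive part of a continuous concave function on $I$, with $\int\rho\,d\nu>0$. We claim that the distribution $\theta$ proportional to $\rho\nu$ belongs to $\mathcal B$.

Let $[y_0,y_1]$ be its support and $c$ its median. Rescale $[c,y_1]$ to $[0,1]$. By concavity, $\phi(y)=\rho(y)/(1-y)$ is non-decreasing. On $[0,1/2]$ we have $\phi/2\leq\rho\leq\phi$, and the conditional mean of $\nu$ is at least $1/(2A)$. Non-decreasing functions of $y$ are non-negatively correlated, so
\[
\int_0^{1/2}\!y\rho\,d\nu\;\geq\;\frac12\int_0^{1/2}\!y\phi\,d\nu\;\geq\;\frac1{4A}\int_0^{1/2}\!\rho\,d\nu.
\]
On $[1/2,1]$ we simply have $y\geq1/(4A)$. In the original scale, the upper half of $\theta$ is therefore at mean distance at least $(y_1-c)/(4A)$ from $c$.

The lower half is treated in the same way, so $\int|y-c|\,d\theta\geq(y_1-y_0)/(8A)$. The median minimizes mean absolute distance, and \eqref{equation balanced} follows.

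\emph{Splitting $\nu$.} Hua, Song, and Tudose \cite{hua} obtain log-concave conditional distributions by choosing a martingale coupling of maximum entropy. We follow their argument with a quadratic in place of entropy, which produces the concave weights needed here.

Take $X\sim\mu$ and $Y\sim\nu$ with $\E(Y|X)=X$, and fix $\epsilon\in(0,1)$. Partition $I$ into finitely many intervals of length at most $\epsilon$. Let $B_1,\dots,B_N$ be those with $w_h=\P(X\in B_h)>0$, and put
\[
r_h(y)=(1-\epsilon)\,\P(X\in B_h|Y=y)+\epsilon w_h.
\]
These functions sum to one. The measure $r_h\nu$ has mass $w_h$ and, after normalization, mean $x_h=(1-\epsilon)\E(X|X\in B_h)+\epsilon$. As $\epsilon\to0$, the distribution $\sum_hw_h\delta_{x_h}$ tends to $\mu$.

For $v\in\mathbb R^N$, let $\Phi(v)$ be the maximum of $\rho\cdot v-\frac12|\rho|^2$ over probability vectors $\rho$. This function is differentiable, and its gradient is the maximizer,
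\[
\rho_h=(v_h-\psi(v))^+,\qquad\psi(v)=\max_{S\neq\emptyset}\frac{\sum_{h\in S}v_h-1}{|S|}.
\]
Note that $\psi$ is convex. Over vectors $v(y)$ of affine functions, minimize
\[
\int\big[\Phi(v(y))-r(y)\cdot v(y)\big]\,\nu(dy).
\]
Adding the same affine function to every coordinate changes nothing, so we may take $v_1=0$. The integrand is at least
\[
\epsilon\,(\min_hw_h)\,\big(\max_hv_h(y)-\min_hv_h(y)\big)-\tfrac12.
\]
The integral thus tends to infinity with the coefficients of $v$, and a minimizer exists.

At the minimizer, the functions $\rho_h(y)=(v_h(y)-\psi(v(y)))^+$ satisfy
\[
\int(\rho_h-r_h)\,d\nu=\int y\,(\rho_h-r_h)\,d\nu=0.
\]
They sum to one, and each is the positive part of a concave function. Choosing $\rho_h\nu/w_h$ with probability $w_h$ therefore gives a random member of $\mathcal B$ that averages to $\nu$ and whose mean has distribution $\sum_hw_h\delta_{x_h}$. Let $\epsilon\to0$. By compactness there is a random $\theta\in\mathcal B$ with $\E\theta=\nu$ and $\bar\theta\sim\mu$.

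\emph{The system.} Each gambler independently draws $\theta$, conditioned on $\bar\theta$ being his wealth. If $\theta$ is a point mass he does not bet. Otherwise he applies Lemma \ref{lemma three} to $\xi=y-\bar\theta$, with $y\sim\theta$. By \eqref{equation balanced}, $|\xi|\leq16A\,\E\xi^+$, so every face of his die has probability at least $1/(128A)$.

Theorem \ref{theorem dice} rolls all the dice on the $k$-wheel with $k=\lceil\log A\rceil+9$. This takes $k+2\leq\log A+12$ tosses on average. The results are independent of the spin, so a gambler's final wealth has distribution $\nu$ in every slot. Hence the wheel serves $(\mu,\nu)$.
\end{proof}

\section{Dependent Gamblers}

\subsection{Pairwise independence}

Independence in Theorem \ref{theorem luckiest} cannot be weakened to pairwise independence. Let $S$ be uniform on $\{0,1\}^r$. For each of the $n=2^r-1$ nonzero binary vectors $a$, let a gambler start with \$1 and aim for $Y_a=1+(-1)^{a\cdot S}$. These are pairwise independent double-or-nothing gambles, and together they determine $S$.

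Fairness says that, given $W$, every nontrivial Fourier coefficient of the distribution of $S$ vanishes. So $S$ is still uniform given $W$, and $T\geq\log(n+1)$.

\subsection{Markov chains and trees}

Markov dependence behaves differently. Let $Z_0$ be constant, and give each $i\in\{1,\dots,n\}$ a parent $i'<i$. Suppose that the distribution of $Z_i$ given $Z_0,\dots,Z_{i-1}$ depends only on $Z_{i'}$. A Markov chain is the case $i'=i-1$. We assume neither stationarity nor mixing.

\begin{theorem}
\label{theorem tree}
Suppose such a $Z$ is discrete and every nonzero probability $\P(Z_{i'}=u,Z_i=v)$ is at least $p_0$. Let $k=\lceil2\log(1/p_0)\rceil+4$. Then $Z$ can be generated from an air gamble $W$ and an independent spin of the $k$-wheel, with $W$ independent of each pair $(Z_{i'},Z_i)$.

Consequently, gamblers who start with \$1 and have mean-one targets $Y_i=f_i(Z_{i'},Z_i)$ have cost
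\[
T\leq2\log(1/p_0)+7.
\]
\end{theorem}

\begin{proof}
Let $m=2^k\geq16/p_0^2$. The air gamble writes a complete configuration $(z_0,\dots,z_n)$ in every slot of the wheel, one coordinate at a time, as in stratified simulation of Markov chains \cite{lecuyer}. The spin selects a configuration.

Let $N_j(i,v)$ be the number of slots at level $j$ with $z_i=v$. We maintain, for all $v$ and $j$,
\begin{align}
\sum_l2^{-l}N_l(i,v)&=m\,\P(Z_i=v),\label{equation exact}\\
N_j(i,v)&\geq\tfrac12m\,\P(Z_i=v).\label{equation stock}
\end{align}
Both hold for $i=0$.

To write coordinate $i$, fix a value $u$ of its parent. List the possible successors $v_1,\dots,v_r$, with transition probabilities $P(v|u)$. For each $l=0,\dots,r$, apply Lemma \ref{lemma carry}, with fresh randomness, to
\[
b_j=N_j(i',u)\big(P(v_1|u)+\dots+P(v_l|u)\big).
\]
The differences between the results for consecutive $l$ are integers
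\[
M_j(u,v)=N_j(i',u)P(v|u)+e_j(u,v)
\]
that sum over $v$ to $N_j(i',u)$. The errors have mean zero given everything written so far, and they satisfy $|e_j|<4$ and $\sum_j2^{-j}e_j=0$. By \eqref{equation stock} for the parent, the first term on the right is at least $mp_0/2\geq4$, so $M_j(u,v)\geq0$.

Divide the level-$j$ slots that have $z_{i'}=u$ uniformly at random into groups of these sizes, and write the corresponding $v$ in each group. Given everything written earlier, any one of these slots receives $v$ with probability exactly $P(v|u)$. So the configuration in every slot has the distribution of $Z$.

By \eqref{equation exact} for the parent,
\[
\sum_j2^{-j}M_j(u,v)=m\,\P(Z_{i'}=u,Z_i=v).
\]
This gives \eqref{equation exact} for $i$ and shows that $W$ is independent of the pair.

It remains to prove \eqref{equation stock} for $i$. The rounding errors cannot build up, because the Gini index of a martingale only increases and is bounded. This potential is used in the same way by Braverman, Rao, Raz, and Yehudayoff \cite{braverman} for regular branching programs.

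Relabel the path from the root to $i$ as $0,1,\dots,t$. Fix a value $v^*$ of $Z_t$, with probability $\pi$, and let $h_s(u)=\P(Z_t=v^*|Z_s=u)$. Put
\[
D_s=\sum_{u,v}|h_s(v)-h_{s-1}(u)|,
\]
where the sum is over the possible pairs at step $s$.

The quantity $\sum_uN_j(s,u)h_s(u)$ equals $m\pi$ at $s=0$ and $N_j(t,v^*)$ at $s=t$. Since $h_s(Z_s)$ is a martingale, its change at step $s$ is $\sum_{u,v}e_j(u,v)(h_s(v)-h_{s-1}(u))$, where the $e_j$ are the errors made at that step. Hence
\[
|N_j(t,v^*)-m\pi|\leq4\sum_sD_s.
\]

Let $\tilde Z$ be an independent copy of $Z$, and let $G_s=\E|h_s(Z_s)-h_s(\tilde Z_s)|$. Condition on the states of both copies at step $s-1$. If they differ, Jensen's inequality shows that the expected distance does not decrease. If both equal $u$, it rises from zero to at least $\sum_vP(v|u)|h_s(v)-h_{s-1}(u)|$. This second case has probability $\P(Z_{s-1}=u)^2$, and
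\[
\P(Z_{s-1}=u)^2P(v|u)\geq p_0^2
\]
for every possible pair. Therefore $G_s-G_{s-1}\geq p_0^2D_s$.

Since $G_0=0$ and $G_t\leq2\pi$, we conclude that
\[
|N_j(t,v^*)-m\pi|\leq8\pi/p_0^2\leq m\pi/2,
\]
which gives \eqref{equation stock}. The bound on $T$ follows from Property 2.
\end{proof}

Independent variables are a special case, and by Theorem \ref{theorem dice} a large crowd with binary targets can need $\log(1/p_0)$ tosses. The bound is thus of the right order in the worst case. We do not know whether the factor two is necessary.

\end{document}
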